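# The Reconstruction Conjecture Sets the Reach of Closed-Walk Quantum Graph Neural Networks on Large Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raj et al. proved that a $j$-particle quantum graph neural network, initialised with three closed-walk counts, reproduces the stable set-based $j$-Weisfeiler–Leman colours of node subsets for $2\le j\le4$, at generic parameters and sufficient depth. The counts stop identifying subgraphs at $j=5$, which suggests that a larger $j$ needs a richer initialisation. Here we show that, on graphs with no dominating set of $2j-2$ nodes, the limit is set by the Kelly–Ulam reconstruction conjecture. This class contains all large bounded-degree graphs, and every graph padded with $2j-2$ isolated nodes. On it, the unchanged network reproduces the subset colours for every $j$ if and only if the conjecture is true. Otherwise the first $j$ at which it fails is the order of the smallest counterexample. Within the class, the theorem therefore extends unconditionally to $j\le13$, and to all $j$ for outerplanar graphs. We also prove two unconditional limits. Padding with fewer than $\Omega(j)$ nodes can leave the network unable to separate whole graphs, and on directed graphs it confuses subsets already at $j=5$, however much padding is added.

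---

Graph neural networks (GNNs) are compared by the graphs they can tell apart, and the Weisfeiler–Leman (WL) tests supply the scale [1, 2]. Raj et al. [3] placed a quantum GNN on this scale. Its node register holds $j$ particles, so its basis states are the $j$-subsets of nodes. Each subset is loaded with the numbers of closed walks of length two, three and four in the subgraph it induces. A quantum walk then exchanges one node at a time. For $2\le j\le4$, the network matches the set-based $j$-WL test of Ref. [2].

The restriction on $j$ comes from the loader. At $j=5$, the star $K_{1,4}$ and the four-cycle with an isolated node both have counts $(8,0,32)$. Ref. [3] concludes that going further takes a finer invariant, such as the isomorphism type itself. This leaves open whether later layers can recover what the loader missed.

The question leads to graph reconstruction. The conjecture of Kelly and Ulam [4, 5], which remains open [6], says that a graph on at least three nodes is determined by its node-deleted subgraphs, called cards. Bouritsas et al. [7] assume it to obtain universal GNNs. So do Cotta, Morris and Ribeiro [8], whose recursion over cards is the closest earlier work. Thatte [9] showed that the conjecture is equivalent to recovering a graph from the abstract incidence matrix of its induced subgraphs.

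Those results start from the cards, and related set-based networks store subsets of several sizes [10]. A register with a fixed particle number stores no card. It sees only a pooled multiset of neighbouring subsets, with no record of which node left or entered. On the other hand, it can explore the graph outside a subset, and so might succeed even if the conjecture is false. Neither direction of an equivalence is therefore automatic.

In this work we prove both. For graphs without small dominating sets, we extract the cards from the pooled multisets by an exact operator identity. For the converse, we build a host graph in which exploring outside the subset does not help. Section I states the results, and the Supplementary Notes prove them.

## I. Results

### A. Refinement on subsets

Graphs are finite, simple and undirected unless stated otherwise. We compare two $N$-node graphs $G$ and $G'$, which may coincide. A *feature* $\varphi$ is a real vector-valued isomorphism invariant of $j$-node graphs.

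**Definition 1 (Johnson refinement).** Two $j$-subsets of one graph are neighbours if they differ by one swap. Write $A_J$ for the adjacency matrix of this relation. Set $\chi^0(S)=\varphi(G[S])$ and
$$\chi^{\ell+1}(S)=\big(\chi^\ell(S),\ \{\!\{\chi^\ell(S'):|S\triangle S'|=2\}\!\}\big).$$
The refinement runs jointly on both graphs, and $\chi^\infty$ is its stable colouring. When $\varphi$ is the isomorphism type, this is *set-based $j$-WL*, and we write $c^\ell$ and $c^\infty$ for its colours.

**Definition 2 (Decks).** The *deck* of $H$ is the multiset of isomorphism types of the cards $H-x$. The pair $G,G'$ has a *deck collision of order $n$* if two non-isomorphic $n$-node graphs, each induced in $G$ or in $G'$, have the same deck. The *iterated deck* of $H$ is the label
$$\lambda(H)=\big(e(H),\ \{\!\{\lambda(H-x):\deg_Hx>0\}\!\}\big),$$
where $e$ counts edges. For a node set $S$ we write $\lambda(S)$ and $e(S)$ for the values on the induced subgraph.

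By induction on $e(H)$, adding an isolated node does not change $\lambda(H)$.

### B. The closed-walk network

We use the model of Ref. [3, Supplementary Note 2]. Its state $\Psi$ has one row $\Psi_S\in\mathbb C^d$ per $j$-subset, where $d=\binom Dk\ge2$. The shared classical encoder is
$$E_{w,b}(z)=\frac{(1,\ w^\top z-b,\ 0,\dots,0)}{\sqrt{1+(w^\top z-b)^2}}.$$
The initial row is $E_{w_{\rm in},b_{\rm in}}(\varphi(G[S]))$, where the fixed vector $w_{\rm in}$ separates the values of $\varphi$. Unless stated otherwise,
$$\varphi(H)=(\operatorname{Tr}A_H^2,\ \operatorname{Tr}A_H^3,\ \operatorname{Tr}A_H^4).$$

Each of the $L$ layers has its own parameters $O\in\mathrm{SO}(D)$, $w$, $b$ and $\alpha$. It computes
$$Z=\Psi\,\Lambda^k(O)^\top,\qquad Y_S=E_{w,b}(\Re Z_S,\Im Z_S),\qquad \Psi\leftarrow e^{i\alpha A_J}Y.$$
The graph output is the sum over $S$ of the first coordinate of $E_{w_*,b_*}(\Re\Psi_S,\Im\Psi_S)$. "Generic" means outside a closed set of measure zero.

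**Definition 3 (Exactness).** The network is *exact* on $G,G'$ if, for $L\ge2\binom Nj$ and generic parameters:

- two subsets have equal final rows exactly when their $c^\infty$ colours agree;
- the graph outputs are equal exactly when the $c^\infty$ histograms agree.

Part (iii) of the formal statement of Theorem 2 in Ref. [3] asserts exactness for $2\le j\le4$. Its proof gives the following for any feature (Supplementary Note 1).

**Proposition 1 (after Raj et al.).** *For all parameters and depths, subsets with equal $\chi^\infty$ have equal rows, and graphs with equal $\chi^\infty$ histograms have equal outputs. At generic parameters, subsets with different $\chi^\ell$ have different rows at layer $\ell$. For $L\ge2\binom Nj$, graphs with different $\chi^\infty$ histograms also have different outputs at generic parameters.*

### C. Theoretical guarantees

#### 1. Extension beyond four particles

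A set is *dominating* if every node outside it has a neighbour in it. The domination number $\gamma(G)$ is the least size of such a set.

**Theorem 1 (Recovery of subgraph types).** *Let $j\ge2$ and $\gamma(G),\gamma(G')\ge2j-1$. Let $\varphi$ be any feature that determines the number of edges.*

*(i) If $\chi^\infty(S)=\chi^\infty(S')$, then $\lambda(S)=\lambda(S')$.*

*(ii) If there is no deck collision of any order from $3$ to $j$, then $\chi^\infty$ and $c^\infty$ have the same classes, and the network is exact.*

The condition $\gamma\ge2j-1$ holds in each of these cases:

- the maximum degree is $\Delta$ and $N\ge(2j-1)(\Delta+1)$;
- the graph is a sufficiently large Paley graph [11], so dense graphs are not excluded;
- $2j-2$ isolated nodes have been added to an arbitrary nonempty graph.

By complementation, part (ii) also holds when both complements satisfy the condition. Known reconstruction results (Methods M1) remove the hypothesis on collisions.

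**Corollary 1 (Unconditional range).** *Let $\gamma(G),\gamma(G')\ge2j-1$. The network is exact for $2\le j\le13$. It is exact for $j\le15$ if both maximum degrees are at most four, and for $j\le22$ if they are at most three. If both graphs are outerplanar, it is exact for every $j\ge2$.*

The same holds when the loader supplies only $e(S)$, which is the energy of an Ising Hamiltonian on $G$. On large bounded-degree graphs, the extra depth needed to recover the types does not grow with $N$.

**Proposition 2 (Depth overhead).** *Suppose both graphs have maximum degree at most $\Delta$, $N>j+2j(j-1)\Delta$, and there is no deck collision of order $3$ to $j$. At generic parameters, layer $\ell+j-2$ separates any two subsets that $c^\ell$ separates.*

We prove Theorem 1 in Supplementary Note 2 and Proposition 2 in Supplementary Note 3.

#### 2. The reconstruction barrier

Let $X_j$ be the graph whose nodes are the $(j-1)$-subsets of a set of $j(j-1)$ points, with distinct nodes adjacent when they intersect.

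**Theorem 2 (Obstruction).** *Let $F$ and $F'$ be graphs on $j\ge3$ nodes with the same deck, and let $\varphi$ be a feature determined by the deck. Let $G$ be $X_j$ with any number of isolated nodes added. Then $G$ has subsets $S,S'$ inducing $F,F'$ whose rows are equal for all parameters and depths.*

*This persists if the layers are replaced by arbitrary shared functions of $(\Psi_S,\varphi(G[S]))$ and arbitrary graph-independent, permutation-equivariant linear maps of $\Psi$.*

For $j\ge5$ the deck determines the closed-walk triple. It also determines the degree sequence and, by Tutte [12], the spectrum. Loading these would not remove the obstruction.

**Corollary 2 (Equivalence).** *The following are equivalent.*

*(a) The reconstruction conjecture holds.*

*(b) For every $j\ge2$, the network is exact on all pairs with domination numbers at least $2j-1$.*

*(c) For every $j\ge2$ and $\Delta$, the network is exact on all sufficiently large pairs of maximum degree at most $\Delta$.*

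*If they are false, the least $j$ violating (b), and the least $j$ violating (c), both equal the order of the smallest counterexample to (a).*

The proofs are in Supplementary Note 4.

#### 3. Unconditional lower bounds

**Theorem 3 (Too little padding, and directed graphs).**

*(i) There is a constant $c>0$ with the following property. For every sufficiently large $j$, there are $j$-node graphs $F,F'$ such that, after adding $s$ isolated nodes to each with $1\le s\le cj$, the $c^0$ histograms differ but the network outputs agree for all parameters and depths. This holds even if $\varphi$ lists closed-walk counts of every length up to $j$.*

*(ii) For each $j=2^t+1$ with $t\ge2$, there is a directed graph with two $j$-subsets that induce non-isomorphic tournaments and always have equal rows. This holds for every feature determined by the deck, and with any number of isolated nodes added.*

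The graphs in (i) have domination number at least $s$. The threshold $2j-1$ in (b) therefore cannot be lowered to $\lfloor cj\rfloor$, whatever the status of the conjecture. Theorem 3 is proved in Supplementary Note 5.

## II. Discussion

On large bounded-degree graphs, the bound $j\le4$ reflects what the loader sees and understates what the network computes. The true bound is at least $13$, and it is finite exactly when the reconstruction conjecture is false. Any proof of exactness for all $j$ on these graphs would prove the conjecture. Any example of failure would refute it.

Two questions remain open. First, we do not know whether the domination condition can be dropped when $N$ is large compared with $j$. The examples in Theorem 3(i) have $N\le(1+c)j$. Second, Theorem 2 concerns subset rows. Corollary 2 thus characterises the full statement in Definition 3, and we have not shown that a counterexample to the conjecture would also defeat the pooled graph output.

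Like the theorem they extend, our results assume exact arithmetic and a classical encoder between mixing steps. They give no bound on measurement shots. They also do not cover the separate adjacency layer of Ref. [3], which is built from ordered Givens rotations.

## III. Methods

### M1: Published results used

**Reconstructible classes.** The following graphs, when they have at least three nodes, are determined by their decks: all graphs on at most $13$ nodes, those of maximum degree at most four on at most $15$ nodes, and those of maximum degree at most three on at most $22$ nodes. These are computer verifications by McKay [13, Theorem 3.1]. Outerplanar graphs of every order at least three are determined by their decks [14]. All four classes are closed under induced subgraphs, so Corollary 1 follows from Theorem 1.

**Tournaments.** For every $t\ge2$ there are non-isomorphic tournaments on $2^t+1$ nodes with the same deck [15].

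**Counting equivalence.** There is a constant $K$ such that, for every $q\ge1$, two non-isomorphic graphs of equal order at most $Kq$ are equivalent in $q$-variable counting logic [16]. By Hella's bijective game [17], there is then a relation $\equiv$ between their node tuples of equal length at most $q$. It relates the empty tuples and has three properties.

- **(P1)** Related tuples have the same equalities and adjacencies among their entries.
- **(P2)** The relation survives deleting or reordering entries in the same way on both sides.
- **(P3)** If $\bar u\equiv\bar u'$ have length less than $q$, some bijection $h$ between the node sets satisfies $(\bar u,y)\equiv(\bar u',h(y))$ for all $y$.

## References

[1] K. Xu, W. Hu, J. Leskovec and S. Jegelka, How powerful are graph neural networks?, ICLR (2019).

[2] C. Morris et al., Weisfeiler and Leman go neural: higher-order graph neural networks, AAAI (2019).

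[3] S. Raj, B. Coyle, L. Monbroussou, A. J. Ferreira-Martins, R. M. S. Farias and E. Kashefi, Scalable message-passing quantum graph neural networks in the Weisfeiler–Leman hierarchy, arXiv:2606.26873 (2026).

[4] P. J. Kelly, A congruence theorem for trees, Pacific J. Math. 7, 961 (1957).

[5] S. M. Ulam, *A Collection of Mathematical Problems* (Interscience, 1960).

[6] E. Dufresne, G. Jeronimo, J. Kenkel, H. Lindo and N. Villamizar, Shuffling the deck: invariant theory and the graph reconstruction conjecture, arXiv:2604.16567 (2026).

[7] G. Bouritsas, F. Frasca, S. Zafeiriou and M. M. Bronstein, Improving graph neural network expressivity via subgraph isomorphism counting, arXiv:2006.09252.

[8] L. Cotta, C. Morris and B. Ribeiro, Reconstruction for powerful graph representations, NeurIPS (2021).

[9] B. D. Thatte, Kocay's lemma, Whitney's theorem, and some polynomial invariant reconstruction problems, Electron. J. Combin. 12, R63 (2005).

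[10] L. Zhao, L. Härtel, N. Shah and L. Akoglu, A practical, progressively-expressive GNN, NeurIPS (2022).

[11] A. Blass, G. Exoo and F. Harary, Paley graphs satisfy all first-order adjacency axioms, J. Graph Theory 5, 435 (1981).

[12] W. T. Tutte, All the king's horses, in *Graph Theory and Related Topics* (Academic Press, 1979).

[13] B. D. McKay, Reconstruction of small graphs and digraphs, arXiv:2102.01942.

[14] W. B. Giles, The reconstruction of outerplanar graphs, J. Combin. Theory B 16, 215 (1974).

[15] P. K. Stockmeyer, The falsity of the reconstruction conjecture for tournaments, J. Graph Theory 1, 19 (1977).

[16] J.-Y. Cai, M. Fürer and N. Immerman, An optimal lower bound on the number of variables for graph identification, Combinatorica 12, 389 (1992).

[17] L. Hella, Logical hierarchies in PTIME, Inform. Comput. 129, 1 (1996).

[18] D. H. Gottlieb, A certain class of incidence matrices, Proc. Amer. Math. Soc. 17, 1233 (1966).

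[19] E. Hrushovski, Extending partial isomorphisms of graphs, Combinatorica 12, 411 (1992).

[20] B. Herwig and D. Lascar, Extending partial automorphisms and the profinite topology on free groups, Trans. Amer. Math. Soc. 352, 1985 (2000).

---

# Supplementary Information

## Supplementary Note 1: The network follows the refinement (Proposition 1)

The argument is that of Ref. [3], which we include for completeness.

Let $\mathcal V_i$ be the disjoint union of the $i$-subsets of $G$ and of $G'$. We regard $A_J$ as a block-diagonal matrix on $\mathcal V_j$. A colouring of $\mathcal V_j$ is *equitable* if the functions constant on its classes form an $A_J$-invariant space. The colouring $\chi^\infty$ is the coarsest equitable refinement of $\chi^0$, and it is reached within $|\mathcal V_j|=2\binom Nj$ rounds.

*Upper bound.* The initial rows are constant on the classes of $\chi^\infty$. Shared row maps preserve this property. So do polynomials in $A_J$, including $e^{i\alpha A_J}$. Equal histograms then give equal pooled sums.

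*Lower bound.* Squared differences of rows and of outputs are real-analytic on the connected parameter space. There are finitely many of them, so it suffices to exhibit parameters that make the required ones nonzero.

The initial rows determine $\chi^0$. Suppose the rows at layer $\ell$ determine $\chi^\ell$. Take $O=I$, and choose $w$ so that distinct rows have distinct projections $t_1,\dots,t_p$. The encoder then keeps distinct rows distinct.

The functions $b\mapsto(1+(b-t_r)^2)^{-1/2}$ are linearly independent, because they have distinct complex singularities $t_r\pm i$. Hence some $b$ gives different encoded sums to all distinct multisets of at most $\binom Nj$ rows.

Now take two subsets with different $\chi^{\ell+1}$. Either their rows of $Y$ differ, or their neighbour multisets differ and so their rows of $A_JY$ differ. Their rows of $e^{i\alpha A_J}Y$ therefore differ at $\alpha=0$ in value or in first derivative. All $\alpha$ outside a discrete set separate every such pair, which completes the induction. Choosing $w_*,b_*$ in the same way separates unequal histograms. ∎

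## Supplementary Note 2: Proof of the recovery of subgraph types (Theorem 1)

Define the inclusion matrix $U:\mathbb R^{\mathcal V_{j-1}}\to\mathbb R^{\mathcal V_j}$ by $(Uh)(S)=\sum_{x\in S}h(S-x)$. Counting common $(j-1)$-subsets gives
$$UU^\top=A_J+jI.\tag{S1}$$

For a label $a$, let $e(a)$ be its number of edges. Let $Q_a$ and $R_a$ be the diagonal projections onto the sets with label $a$ in $\mathcal V_j$ and $\mathcal V_{j-1}$, respectively. Put
$$P_a=UR_aU^\top,\qquad B_a=Q_aUR_a.$$
The matrix $P_a$ collects the swaps whose common $(j-1)$-subset has label $a$. By (S1), $\sum_aP_a=A_J+jI$. The refinement is given only this sum, and we shall recover each term from it.

**Supplementary Lemma 1 (Injectivity).** *If $\gamma(G),\gamma(G')\ge2j-1$, then $B_a$ is injective on the range of $R_a$.*

*Proof.* Let $h$ be supported on sets with label $a$, and suppose $B_ah=0$. Fix such a set $T$. Write $T=C\cup Z$, where $Z$ consists of the isolated nodes of the subgraph induced by $T$, and let $r=|Z|\le j-1$.

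No set of at most $2j-2$ nodes is dominating. We can therefore add $r+1$ nodes to $T$, one at a time, each with no neighbour among the nodes already present. This extends $Z$ to an independent set $Z^*$ of size $2r+1$, disjoint from $C$ and with no edges to $C$.

For each $(r+1)$-subset $M\subseteq Z^*$, the $j$-set $C\cup M$ has label $a$. Deleting a node of $M$ keeps this label, while deleting a node of $C$ lowers the edge count. Hence
$$0=(B_ah)(C\cup M)=\sum_{z\in M}h\big(C\cup(M-z)\big).\tag{S2}$$

Let $U_r$ be the inclusion matrix from $r$-subsets to $(r+1)$-subsets of $Z^*$, with $U_{-1}=0$. Comparing entries gives
$$U_r^\top U_r=U_{r-1}U_{r-1}^\top+(|Z^*|-2r)I\succeq I.$$
So $U_r$ is injective, a case of Gottlieb's theorem [18]. Equation (S2) says that $U_r$ annihilates the function $Z'\mapsto h(C\cup Z')$ on $r$-subsets of $Z^*$. That function is zero, and in particular $h(T)=0$. ∎

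Let $\mathcal A$ be the space of real functions constant on the classes of $\chi^\infty$. It contains the constant function $\mathbf 1$ and the edge count. Call a real matrix *admissible* if it commutes with the orthogonal projection onto $\mathcal A$. We use three elementary facts.

- Admissible matrices preserve $\mathcal A$ and are closed under linear combinations, products and transposes.
- A symmetric matrix that preserves $\mathcal A$ is admissible. This covers $A_J$ and $\operatorname{diag}(f)$ for $f\in\mathcal A$.
- The Moore–Penrose inverse $X^+$ of a symmetric admissible matrix $X$ is a polynomial in $X$, so it is admissible.

**Supplementary Lemma 2 (Separating the swaps).** *Under the hypotheses of Theorem 1, every $Q_a$ and every $P_a$ is admissible.*

*Proof.* We induct on $m=e(a)$. Assume $P_b$ is admissible whenever $e(b)<m$. This is vacuous for $m=0$.

*The projection $Q_a$.* Each $(j-1)$-subset lies in $N-j+1$ sets of size $j$, so
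$$(P_b\mathbf 1)(S)=(N-j+1)\,\big|\{x\in S:\lambda(S-x)=b\}\big|.$$
For $e(b)<m$, this function lies in $\mathcal A$. If $e(S)=m$, a node $x$ is non-isolated in $S$ exactly when $e(S-x)<m$. Whether $\lambda(S)=a$ is therefore decided by $e(S)$ and these functions. So the indicator of label $a$ lies in $\mathcal A$, and $Q_a$ is admissible.

*The matrix $P_a$.* If $\lambda(S)=a$, every card of $S$ either has label $a$ or has fewer than $m$ edges. Thus $Q_aP_b=0$ unless $b=a$ or $e(b)<m$. It follows that
$$X:=Q_aP_a=Q_a\Big(A_J+jI-\sum_{e(b)<m}P_b\Big)$$
is admissible.

By definition, $X=B_aU^\top$ and $XQ_a=B_aB_a^\top$. The matrix $B_a^\top(B_aB_a^\top)^+B_a$ is the orthogonal projection onto $(\ker B_a)^\perp$. Since $B_a=B_aR_a$, Supplementary Lemma 1 shows that this projection is $R_a$. Therefore
$$X^\top(XQ_a)^+X=UB_a^\top(B_aB_a^\top)^+B_aU^\top=UR_aU^\top=P_a.\tag{S3}$$
The left side is admissible, which completes the induction. ∎

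Since $Q_a\mathbf 1\in\mathcal A$ for every $a$, part (i) follows. For part (ii) we use the recursion over cards, as in Refs. [8, 9].

**Supplementary Lemma 3 (Labels and types).** *Suppose there is no deck collision of order $3$ to $j$. If two induced subgraphs $H,H'$ of $G$ or $G'$ have the same order $n\le j$ and the same label, then $H\cong H'$.*

*Proof.* We induct on $n$. For $n\le2$, the edge count decides the type. For $n\ge3$, the label gives the number of non-isolated nodes. If $H$ has an isolated node, so does $H'$, and we delete one from each and apply induction. Otherwise the labels of all cards match in a bijection. By induction the decks agree, and so $H\cong H'$. ∎

*Proof of Theorem 1(ii).* By part (i) and Supplementary Lemma 3, $\chi^\infty$ refines the isomorphism type. It is equitable, so it refines $c^\infty$. Conversely, $c^\infty$ is equitable and refines $\varphi$, so it refines $\chi^\infty$. The classes coincide, and Proposition 1 gives exactness. ∎

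## Supplementary Note 3: Proof of the depth overhead (Proposition 2)

We claim that if $\chi^r(S)=\chi^r(S')$ and $S$ has at most $r+2$ non-isolated nodes, then $\lambda(S)=\lambda(S')$. For $r=0$, the set $S$ has at most one edge, and the edge count decides its label.

Assume the claim for $r$. Let $\chi^{r+1}(S)=\chi^{r+1}(S')$, where $S$ has at most $r+3$ non-isolated nodes. Call a label *small* if it records at most $r+2$ non-isolated nodes. By the inductive hypothesis, the $j$-sets with a given small label $b$ form a union of $\chi^r$ classes. So $S$ and $S'$ have the same number $n_b$ of neighbours with label $b$.

Let $d_b(S)=|\{x\in S:\lambda(S-x)=b\}|$. For each $x\in S$, all but at most $(j-1)\Delta$ of the $N-j$ outside nodes $y$ have no neighbour in $S-x$. For those nodes, $\lambda(S-x+y)=\lambda(S-x)$. Hence
$$|n_b-(N-j)\,d_b(S)|\le j(j-1)\Delta,$$
and likewise for $S'$. Since $N-j>2j(j-1)\Delta$, the integers $d_b(S)$ and $d_b(S')$ are equal.

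Deleting a non-isolated node of $S$ leaves a small label. There is thus an injection $x\mapsto x'$ from the non-isolated nodes of $S$ into $S'$ with $\lambda(S-x)=\lambda(S'-x')$. As $e(S)=e(S')$, it preserves degrees within the two sets. The degrees of its images sum to $2e(S')$, so the images are exactly the non-isolated nodes of $S'$. This proves the claim.

At $r=j-2$ the claim covers every $j$-set. By Supplementary Lemma 3, $\chi^{j-2}$ refines $c^0$. Hence $\chi^{\ell+j-2}$ refines $c^\ell$, and Proposition 1 applies. ∎

## Supplementary Note 4: Proof of the reconstruction barrier (Theorem 2 and Corollary 2)

We need a host graph in which isomorphisms between cards extend to automorphisms. Hrushovski [19] proved that such hosts exist. The intersection-graph construction used here is that of Herwig and Lascar [20].

Let $\Omega$ be the point set defining $X_j$. Call a family of nodes of $X_j$ *thin* if any two members share at most one point and no point lies in three members.

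**Supplementary Lemma 4 (Extension).** *Every $j$-node graph is induced by a thin family. Every isomorphism between the subgraphs induced by two thin families extends to an automorphism of $X_j$.*

*Proof.* Given a $j$-node graph, use one point for each edge. Assign to each node $v$ the points of its edges, together with $j-1-\deg v$ private points. This takes at most $j(j-1)$ points. The resulting sets are distinct because $j-1\ge2$. They form a thin family that induces the given graph.

For the second statement, sort the points of $\Omega$ by which members of a thin family contain them. A pair $\{u,v\}$ receives one point if $u,v$ are adjacent, and none otherwise. A single member $u$ receives $j-1-\deg u$ points, with the degree taken within the family. All other points lie in no member. An isomorphism preserves these sizes, so a permutation of $\Omega$ induces it. That permutation acts as an automorphism of $X_j$. ∎

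*Proof of Theorem 2.* Choose thin families $S,S'$ inducing $F,F'$. Equality of decks gives a bijection $x\mapsto x'$ from $S$ to $S'$ with $G[S-x]\cong G[S'-x']$. Subfamilies of thin families are thin. So for each $x$, an automorphism of $X_j$ maps $S-x$ onto $S'-x'$. It extends to $G$ by fixing the added nodes.

For a $(j-1)$-set $T$, let $\mu^\ell(T)$ be the multiset of $\chi^\ell$ colours of the $j$-sets containing $T$. Automorphisms preserve colours, so
$$\mu^\ell(S-x)=\mu^\ell(S'-x')\quad\text{for all }x\text{ and }\ell.\tag{S4}$$

The multiset of colours of the neighbours of $S$ is the multiset union of the $\mu^\ell(S-x)$, with $j$ copies of $\chi^\ell(S)$ removed. The same holds for $S'$. By (S4), equality of $\chi^\ell$ on $S$ and $S'$ implies equality of $\chi^{\ell+1}$. The initial colours agree because the deck determines $\varphi$. Hence $\chi^\infty(S)=\chi^\infty(S')$, and Proposition 1 gives equal rows.

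Finally, a permutation-invariant matrix on $j$-subsets has entries depending only on the size of the intersection. The Johnson graph is distance-regular, so such a matrix is a polynomial in $A_J$. Every graph-independent equivariant linear map thus has the form $\Psi\mapsto\sum_iA_J^i\Psi M_i$. These maps, and shared functions of $(\Psi_S,\varphi(G[S]))$, keep the rows constant on $\chi^\infty$ classes. ∎

*Proof of Corollary 2.* Theorem 1 gives (a)⇒(b), and $\gamma\ge N/(\Delta+1)$ gives (b)⇒(c).

Suppose (a) fails, and let $F,F'$ be a counterexample of least order $n$. Then $n\ge14$ by Methods M1. A closed walk on exactly $i\le4$ nodes survives in exactly $n-i$ cards. The deck therefore determines the number of such walks, as in Kelly's counting lemma [4], and so it determines the closed-walk triple.

Apply Theorem 2 with $j=n$. It gives arbitrarily large graphs $G$, all with the maximum degree of $X_n$, in which two subsets have different $c^0$ colours and equal rows. Taking $G'=G$ violates (c), and hence (b), at $j=n$. For $j<n$, Theorem 1 shows that both hold. ∎

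## Supplementary Note 5: Proof of the unconditional lower bounds (Theorem 3)

*Part (i).* Take $K$ from Methods M1, and set $c=1/(2K)$ and $q=\lfloor j/K\rfloor$. For large $j$, the bound $s\le cj$ implies $s+3\le q$.

Pad the counting-equivalent pair with isolated nodes to obtain non-isomorphic $j$-node graphs $F,F'$. Add $s$ more isolated nodes to obtain $G,G'$. The relation $\equiv$ extends to $G,G'$ by matching the added nodes identically, and (P1)–(P3) still hold.

The graphs $F$ and $F'$ have equally many edges. A $j$-subset of $G'$ with that many edges contains every non-isolated node, so it induces $F'$. Thus $F$ is induced in $G$ but not in $G'$, and the $c^0$ histograms differ.

Each $j$-subset is the complement of a set of $s$ nodes. For a tuple $\bar w$ of $s$ distinct nodes, write $S_{\bar w}$ for its complement. We show that $\bar w\equiv\bar w'$ implies $\chi^\ell(S_{\bar w})=\chi^\ell(S_{\bar w'})$ for all $\ell$.

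First let $\ell=0$. Suppose $(\bar w,u,v)\equiv(\bar w',u',v')$. Then the numbers of length-$m$ walks from $u$ to $v$ in $G[S_{\bar w}]$ and from $u'$ to $v'$ in $G'[S_{\bar w'}]$ agree. For $m=0$ this follows from (P1). For the inductive step, sum over the penultimate node of the walk, matching these nodes by (P3) and applying (P1) and (P2). This uses tuples of length $s+3\le q$. Setting $v=u$ and summing over $u$ by (P3) shows that all closed-walk counts agree.

For the step from $\ell$ to $\ell+1$, take the bijection $h$ given by (P3) for $\bar w\equiv\bar w'$. By (P1), it maps $S_{\bar w}$ onto $S_{\bar w'}$. A neighbour of $S_{\bar w}$ arises by replacing an entry $w_i$ with a node $y\in S_{\bar w}$. Match it with the replacement of $w'_i$ by $h(y)$. By (P2) the new tuples are related, so the matched neighbours have the same $\chi^\ell$ colour.

Applying (P3) $s$ times from the empty tuples gives a bijection that pairs each $s$-tuple of $G$ with a related $s$-tuple of $G'$. By (P1) it respects distinctness of entries. Every $j$-subset arises from exactly $s!$ tuples, so the $\chi^\infty$ histograms agree. Proposition 1 gives equal outputs.

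*Part (ii).* Definition 1, decks and the network carry over to directed graphs, since $A_J$ does not depend on the edges. Take $2j(j-1)$ points. Let the nodes be the ordered pairs $u=(u^+,u^-)$ of disjoint $(j-1)$-subsets. For $u\ne v$, draw an arc $u\to v$ when $u^+\cap v^-\neq\varnothing$.

Call a family thin if the sets $u^+$ are pairwise disjoint, the sets $u^-$ are pairwise disjoint, and $|u^+\cap v^-|\le1$ throughout. To embed a $j$-node tournament, use one point per arc. Put it in $u^+$ for the tail $u$ and in $v^-$ for the head $v$, and fill each set with private points.

In a thin family, the induced directed graph determines the size of every intersection $u^+\cap v^-$ and the number of private points in each set. As in Supplementary Lemma 4, isomorphisms between thin families therefore extend to automorphisms.

Embed Stockmeyer's two tournaments as thin families $S,S'$. Equation (S4) holds for them, and the rest of the proof of Theorem 2 applies unchanged. Since $j\ge5$, the counting argument in the proof of Corollary 2 shows that the closed-walk triple is among the features covered. ∎
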